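# Which Matrix-Valued Learning Rates Make Stochastic Gradient Descent Globally Convergent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioning, layer-wise schedules and coordinate selection all replace the learning rate of stochastic gradient descent (SGD) by a matrix. Under the usual summability condition, and in every dimension $p\ge3$, we determine exactly which deterministic sequences of positive semidefinite matrices drive the gradient to zero along all bounded runs. The traces must have infinite sum, and the sums of the matrices over all windows of sufficiently large trace must be uniformly well conditioned. This condition suffices under local Hölder continuity and a very general noise model. Our main result is the converse: every sequence that violates it fails on some infinitely differentiable objective, even without noise. Consequently, the eigenvalue form of the Robbins–Monro conditions is insufficient, different layers cannot in general use different decay exponents, and the essentially cyclic rule of coordinate descent is necessary.

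## 1 Introduction

Many variants of SGD take the form

$$\theta_{k+1}=\theta_k-M_k\dot f(\theta_k,X_{k+1}),\tag{1}$$

where $\dot f$ is a stochastic gradient of an objective $F:\mathbb R^p\to\mathbb R$, and $\{M_k\}$ is a deterministic sequence of matrices, which we call the *schedule*. Patel [8] and Patel, Zhang and Tian [10] study (1) under an eigenvalue form of the Robbins–Monro conditions:

$$M_k\succ0,\quad \sum_k\lambda_{\max}(M_k)^{1+\alpha}<\infty,\quad \sum_k\lambda_{\min}(M_k)=\infty,\quad \lambda_{\max}(M_k)^\alpha\kappa(M_k)\to0.\tag{RM}$$

Here $\kappa$ is the condition number and $\alpha$ is the Hölder exponent of the gradient $\dot F$. Theorem 2 of [10] states that the iterates then diverge or converge to a stationary point. The unusual feature of (RM) is that it allows $\kappa(M_k)\to\infty$. Three examples show how delicate this freedom is. Their proofs are in Appendix A.

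**Example 1: A Rotating Preconditioner.** An ill-conditioned matrix can move an iterate almost parallel to a level set.

**Proposition 1.** *Let $F(x,y)=x^2+(1-y^2)^2$ and $\theta_0=(1,0)$, with no noise. For some schedule satisfying (RM) with $\alpha=1$, the iterates are bounded, $\liminf_k\|\dot F(\theta_k)\|=0$, and $\limsup_k\|\dot F(\theta_k)\|\ge2$.*

**Example 2: Two Decay Rates.** The failure can also occur with fixed eigenvectors, Gaussian noise and arbitrary initialization.

**Proposition 2.** *Let $\frac12<a<b\le1$ and $M_k=\operatorname{diag}((k+1)^{-a},(k+1)^{-a},(k+1)^{-b})$, which satisfies (RM) with $\alpha=1$. There is an $F\in C^\infty(\mathbb R^3)$, bounded below, with the following property. If $f(\theta,X)=F(\theta)+X^\top\theta$ with $X$ standard Gaussian, then from every $\theta_0$, with positive probability, the iterates are bounded and $\dot F(\theta_k)\not\to0$.*

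**Example 3: Coordinate Descent.** On the other hand, singular matrices can work well. Let $M_k=\eta\, e_{i_k}e_{i_k}^\top$ with $\eta>0$. The order $\{i_k\}$ is *essentially cyclic* if, for some $N$, every coordinate appears among any $N$ consecutive indices.

**Proposition 3.** *Call an order valid if, without noise, $\dot F(\theta_k)\to0$ for every $\theta_0$ and every $F\in C_c^\infty(\mathbb R^p)$ with $\|\ddot F\|\le1/\eta$. For $p\ge3$, an order is valid if and only if it is essentially cyclic. For $p=2$, every order that uses both coordinates infinitely often is valid.*

Proposition 1 contradicts Theorems 1 and 2 of [10] as stated. Their proofs show that a gap of fixed width is jumped *in a single step* only finitely often. This does not prevent the gap from being crossed infinitely often by many small steps.

> **The Problem:** Which schedules guarantee that bounded runs of SGD have only stationary limit points?

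**Contributions.**

1. We answer this question for $p\ge3$ (Theorem 3). The answer is a condition on sums of consecutive matrices, which we call *balance* (Property 3).
2. The main step is necessity (Theorem 2). It applies to every bounded positive semidefinite schedule, with no assumption on its eigenvectors, its regularity, or how rarely balance is violated.
3. We show that balance suffices under the assumptions of [10] (Theorem 1). Under their stability assumption, the gradient then tends to zero even along unbounded runs, where [10] obtains a limit infimum.

| Work | Condition on the schedule | Conclusion |
|---|---|---|
| Bertsekas and Tsitsiklis [2] | Scalar steps, gradient-related directions | Sufficient, for Lipschitz gradients |
| Patel and Berahas [9] | Diminishing, $\sum\lambda_{\min}(M_k)=\infty$, bounded $\kappa(M_k)$ | Sufficient, without noise |
| Tseng and Yun [13] | Essentially cyclic coordinate blocks | Sufficient, without noise |
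| This work | Balance | Necessary and sufficient for $p\ge3$ |

The closest work is [9]. Its authors question whether their bound on $\kappa(M_k)$ is needed, and suggest from a quadratic example that common invariant subspaces may allow it to be relaxed. Theorem 2 shows that such subspaces are not enough for general objectives.

Balance is a version of the persistent excitation condition of adaptive control, with time measured by the accumulated trace. Morgan and Narendra [7] proved that persistent excitation characterizes *uniform* asymptotic stability of linear systems, and related update-frequency conditions appear in asynchronous stochastic approximation [4]. Its sufficiency is therefore expected, and our proof of that half uses standard tools. What is new, to our knowledge, is that mere convergence, with no rate and no uniformity, forces it. The counterexamples of Powell [11] and of Bolte and Pauwels [3] each concern a particular algorithm, whereas we must defeat an arbitrary unbalanced schedule. The planar exception in Proposition 3 is reminiscent of the two-block theorem of [6].

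**Limitations.** We do not treat schedules that depend on the iterates, and we do not characterize general schedules when $p=2$. The objective in Theorem 2 depends on the schedule and is not analytic, so smaller classes of objectives may admit more schedules. Our positive results concern objective values and gradients, and do not assert that the iterates converge.

## 2 Stochastic Optimization

We minimize $F(\theta)=\mathbb E[f(\theta,X)]$ over $\mathbb R^p$, where $F$ and $f$ are differentiable in $\theta$. Vector norms are Euclidean and matrix norms are spectral. The assumptions are those of [10].

**Assumption 1.** $F\ge F_{l.b.}$ for some constant $F_{l.b.}$.

**Assumption 2.** $\dot F$ is $\alpha$-Hölder continuous on compact sets, for some $\alpha\in(0,1]$.

**Assumption 3.** $\mathbb E[\dot f(\theta,X)]=\dot F(\theta)$ for all $\theta$.

**Assumption 4.** $\mathbb E\|\dot f(\theta,X)\|^{1+\alpha}\le G(\theta)$ for a finite, upper semi-continuous function $G$.

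The last assumption is used only for unbounded runs. Fix $\epsilon>0$ and put $r(\theta)=(G(\theta)\vee\epsilon)^{1/(1+\alpha)}$. Let $\mathcal L(\theta)$ be the supremum of $\|\dot F(\varphi)-\dot F(\theta)\|/\|\varphi-\theta\|^\alpha$ over $0<\|\varphi-\theta\|\le r(\theta)$, or $\epsilon$ if this supremum is zero.

**Assumption 5.** With $U=1+F-F_{l.b.}$, there is a $C\ge1$ such that, everywhere,

$$\mathcal L\,G+\alpha\big(\|\dot F\|^{1+\alpha}/\mathcal L\big)^{1/\alpha}\le C\big(U+\|\dot F\|^2\big).$$

*Remark 1.* A noiseless problem with $F\in C_c^\infty$ satisfies Assumptions 1–5. Indeed, take $G$ to be a large constant, so that $r$ exceeds the diameter of the support. Then $\mathcal L$ is bounded above and $\mathcal L\ge\|\dot F\|/r^\alpha$. Under a bounded schedule every run of such a problem is bounded, because an iterate outside the support never moves.

## 3 Stochastic Gradient Descent

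The iterates follow (1), where the $X_k$ are independent copies of $X$ and $\mathcal F_k=\sigma(X_1,\dots,X_k)$. We write $g_k=\dot F(\theta_k)$ and $\xi_k=\dot f(\theta_k,X_{k+1})-g_k$.

**Property 1.** Each $M_k$ is symmetric and positive semidefinite.

**Property 2.** $\sum_k\lambda_{\max}(M_k)^{1+\alpha}<\infty$.

A *window* $J$ is a finite set of consecutive indices. Put $S_J=\sum_{k\in J}M_k$, and call $\operatorname{tr}S_J$ the *mass* of $J$.

**Property 3 (Balance).** $\sum_k\operatorname{tr}M_k=\infty$, and there are $T,c>0$ such that $\lambda_{\min}(S_J)\ge c$ for every window of mass at least $T$.

*Remark 2.* For a bounded schedule, cutting long windows into pieces shows that the second requirement is equivalent to a uniform bound on $\kappa(S_J)$ over all windows of sufficiently large mass. For scalar learning rates, balance is just divergence of their sum. Balance neither implies nor follows from $\sum_k\lambda_{\min}(M_k)=\infty$, as Examples 3 and 2 show.

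## 4 Global Convergence & Necessity

Both directions compare the motion over a window with the quantity $E_J=\sum_{k\in J}g_k^\top M_kg_k$. The comparison is proved in Appendix B.

**Lemma 1.** *Assume Property 1. Let $J$ have first index $i$ and mass at most $m$. For every orthogonal projection $P$,*

$$\sum_{k\in J}\|PM_kg_k\|\le\sqrt{\operatorname{tr}(PS_J)E_J},\qquad \sqrt{g_i^\top S_Jg_i}\le\sqrt{E_J}+\sqrt m\max_{k\in J}\|g_k-g_i\|.\tag{2}$$

### 4.1 Window Strategy and Global Convergence Analysis

If $E_J$ is small, the first inequality says that the iterate hardly moves. For a balanced schedule, the second then says that the gradient is small. Appendix C makes this argument precise and proves the following results.

**Lemma 2.** *Assume Properties 1–3. Then $g_k\to0$ on every sample path such that:*

1. *$\sum_kg_k^\top M_kg_k<\infty$;*
2. *$\sum_kM_k\xi_k\mathbf 1[\|g_k\|\ge\delta]$ converges for every rational $\delta>0$;*
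3. *for all $\delta,\eta>0$ there is a $\rho>0$ such that $\|\dot F(\varphi)-g_k\|\le\eta$ whenever $\|g_k\|\ge\delta$ and $\|\varphi-\theta_k\|\le\rho$.*

The next lemma lets us dispense with the last condition in (RM). It also shows that Assumption 5 makes $\sqrt U$ Lipschitz, so that $F$ grows at most quadratically.

**Lemma 3.** *Under Assumptions 1–5, $\|\dot F\|^2\le2(4C)^{1/\alpha}U$.*

**Theorem 1 (Global Convergence and Stability).** *Suppose Assumptions 1–4 and Properties 1–3 hold. Almost surely on $\{\sup_k\|\theta_k\|<\infty\}$, $F(\theta_k)$ has a finite limit and $\dot F(\theta_k)\to0$. If Assumption 5 also holds, both conclusions hold with probability one.*

### 4.2 Timing Strategy and Necessity Analysis

An unbalanced schedule occasionally almost freezes a subspace $V$ while acting regularly on its complement. We write $P_V$ for the orthogonal projection onto $V$. The proofs for this subsection are in Appendix D.

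**Lemma 4.** *Suppose that Property 1 holds, $\operatorname{tr}M_k\le1$, $\sum_k\operatorname{tr}M_k=\infty$, and the schedule is not balanced. Then there are nonzero subspaces $V$ and $W=V^\perp$, and a $T\ge1$, with the following property. For all $b\in\mathbb N$ and $\eta>0$ there are $b$ consecutive windows, beginning arbitrarily late, such that:*

- *each window $J$ has mass in $[T,T+1]$ and satisfies $v^\top S_Jv\ge\|v\|^2/T$ for all $v\in W$;*
- *the sum of $\operatorname{tr}(P_VS_J)$ over the $b$ windows is at most $\eta$.*

We call these windows *blocks*, and their union a *$(b,\eta)$-stretch*.

**Lemma 5.** *In the setting of Lemma 4, suppose there is no noise and $\|\dot F\|,\|\ddot F\|\le1$. Let $g$ be the gradient at the start of a block, and suppose $\eta\le\|P_Wg\|^2/(4T)$. Then the decrease $\Delta$ of $F$ over the block and the total length $\Lambda$ of its steps satisfy*

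$$\Delta\ge\mu\|P_Wg\|\max\{\|P_Wg\|,\Lambda\},\qquad\mu=\frac1{8T(T+2)^2}.$$

We use these lemmas as follows.

1. We build a narrow valley that zigzags infinitely often across a ledge. On the ledge, the gradient has a component of fixed size in $V$.
2. During a stretch, the iterate can cross the ledge without sliding off.
3. Between stretches we know nothing about the schedule, so we hold the iterate behind an adjustable valve. If the valve is closed, the iterate stays. If it is open, the iterate must leave, for otherwise we already have a counterexample.
4. Some intermediate setting therefore releases the iterate exactly when a stretch begins.

**Theorem 2 (Necessity).** *Let $p\ge3$, and let $\{M_k\}$ be a bounded schedule that satisfies Property 1 and is not balanced. For every $L>0$ there are an $F\in C_c^\infty(\mathbb R^p)$ with $\|\ddot F\|\le L$ and a $\theta_0$ such that the noiseless iterates are bounded and $\limsup_k\|\dot F(\theta_k)\|>0$.*

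Since $L$ is arbitrary, the failure is not caused by overly long steps.

**Theorem 3 (Characterization).** *Let $p\ge3$ and fix $\alpha\in(0,1]$. For a schedule satisfying Properties 1 and 2, the following are equivalent.*

1. *The schedule is balanced.*
2. *For every problem satisfying Assumptions 1–4 and every $\theta_0$, $\dot F(\theta_k)\to0$ almost surely on $\{\sup_k\|\theta_k\|<\infty\}$.*
3. *For every problem satisfying Assumptions 1–5 and every $\theta_0$, $\dot F(\theta_k)\to0$ almost surely.*
4. *For every noiseless problem with $F\in C_c^\infty$ and every $\theta_0$, $\dot F(\theta_k)\to0$.*

*Proof.* By Theorem 1, statement 1 implies statements 2 and 3. Each of these implies statement 4 by Remark 1. Statement 4 implies statement 1 by Theorem 2. ∎

For example, let $p\ge3$ and $M_k=\operatorname{diag}(c_i(k+1)^{-a_i})$ with $c_i>0$ and $1/(1+\alpha)<a_i\le1$. The guarantees of Theorem 3 hold exactly when all the exponents $a_i$ are equal.

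## 5 Conclusion

For $p\ge3$, balance is the exact matrix counterpart of the requirement that the learning rates have infinite sum. Individual matrices may be ill conditioned or singular. However, every direction must receive a fixed share of every sufficiently heavy window, and no weaker requirement covers all smooth objectives. The exact condition in the plane remains open.

## A Details for the Examples

### A.1 A Rotating Preconditioner

We construct the schedule in rounds $n=1,2,\dots$, each starting on $(0,1]\times\{0\}$. First apply the matrix $4^{-n}I$ a total of $4^n$ times. This leads to a point $(a,0)$ with $a>0$, and shrinks the first coordinate by a factor of at least $e^2$.

Next consider the smooth curve

$$c(t)=\Big(\sqrt{1-\cos^4\pi t+a^2(1-t/2)},\ \sin\pi t\Big),\qquad0\le t\le1.$$

It joins $(a,0)$ to $(a/\sqrt2,0)$, and $F(c(t))=1+a^2(1-t/2)$. Let $N$ be large and even. For $j=0,\dots,N-1$, put $g=\dot F(c(j/N))$ and $d=c((j+1)/N)-c(j/N)$, and use the matrix

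$$M=-\frac{dd^\top}{g^\top d}+\frac1N\Big(I-\frac{gg^\top}{\|g\|^2}\Big).$$

Since $Mg=-d$, the iterates are the points $c(j/N)$.

As $N\to\infty$, we have $Nd-c'(j/N)\to0$ and $Ng^\top d\to-a^2/2$, uniformly in $j$. Thus $NM$ approaches a compact family of positive definite matrices. We may therefore choose $N$ so that these steps have $\sum\lambda_{\max}^2\le2^{-n}$ and $\lambda_{\max}\kappa\le2^{-n}$.

Each round adds at least $1$ to $\sum\lambda_{\min}$, so (RM) holds. The iterates are bounded, and the starting points of the rounds tend to the stationary point $(0,0)$. Every round visits $c(1/2)$, where $\|\dot F\|\ge2$. ∎

### A.2 Two Decay Rates

Write $M_k=\operatorname{diag}(a_k,a_k,b_k)$ and $\theta=(x,z)\in\mathbb R^2\times\mathbb R$. Using the tube and notation of Appendix B.3 in the plane, set $F(x,z)=z^2+\chi(x_1)z+H(x)$, where

$$H=\sum_{n\ge1}\Big(A_n[u^2\beta_{8,9}(s-10n)]+h_n[\beta_{7,16}(s-10n)]+\tau_n[\beta_{5.9,7.1}(s-10n)]\Big).$$

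All coefficients are positive and admissible. We fix $A_n$ and $h_n$ now, and choose $\tau_n$ below. The function $F$ is smooth and bounded below.

The series $\sum_kM_kX_{k+1}$ converges almost surely. By Egorov's theorem, there are deterministic $\nu_i\downarrow0$ such that, with positive probability,

$$\sup_{j\ge i}\Big\|\sum_{k=i}^jM_kX_{k+1}\Big\|\le\nu_i\tag{3}$$

for all $i$. We argue deterministically under (3). For $n\ge2$, put $t=s-10n$, $p_n^-=(\gamma(10n+5.5),0)$ and $p_n^+=(\gamma(10n+7.5),0)$.

*Waiting.* On the box $\{5\le t\le8,\ |u|\le1\}$, with $y=R_nu$, we have $F=\phi_n(t)+\frac12c_ny^2+z^2$. Here $c_n>0$, $\phi_n'<0$, and $|\phi_n'|=O(\tau_n)$ on $[6,7]$. The recursions for $t$, $y$ and $z$ therefore decouple. For large $i$, while the run remains in the box, summation by parts gives

$$|y_k|\le|y_i|\prod_{l=i}^{k-1}(1-c_na_l)+2\nu_i,\qquad|z_k|\le|z_i|\prod_{l=i}^{k-1}(1-2b_l)+2\nu_i.\tag{4}$$

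The drift of $t$ is positive. Hence there is an $N_n^-$, independent of the $\tau_j$, with the following property. A run within $R_n/4$ of $p_n^-$ at a time $i\ge N_n^-$ stays in the box until $t$ first exceeds $7.5$. This exit time has a bound depending only on $n$, $i$ and $\tau_n$.

Crossing $[6,7]$ requires $\sum a_k$ to be at least a constant multiple of $1/\tau_n$. So the exit time tends to infinity as $\tau_n\to0$, uniformly under (3). Apply (4) from a late intermediate time and use $\sum a_k=\sum b_k=\infty$. It follows that the exit point tends to $p_n^+$ as $\tau_n\to0$, uniformly under (3) and over bounded sets of entry times $i$.

*Transit.* Consider the system in which $x$ has velocity $-\nabla_xF(x,z)$ and $z$ is constant. Along $\gamma$, the vector $-\nabla H$ is a positive multiple of $\gamma'$. The solution from $p_n^+$ therefore follows $\gamma$ and reaches $p_{n+1}^-$ in finite time. On the way it passes through $x_1=0$, where $\partial_zF=1$. Near this arc, $\dot F$ does not depend on the $\tau_j$.

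In the clock $\sum a_k$, SGD is an Euler scheme for this system. Over a bounded clock interval starting at index $i$, its accumulated perturbation is at most $\nu_i+O(b_i/a_i)$, which tends to zero. Gronwall's inequality now gives $r_n>0$ and $N_n^+\ge N_{n+1}^-$, independent of the $\tau_j$, with the following property. A run within $r_n$ of $p_n^+$ after time $N_n^+$ stays close to the arc, visits a point with $\partial_zF\ge1/2$, and comes within $R_{n+1}/4$ of $p_{n+1}^-$ in bounded clock time.

*Conclusion.* Fix $k_0\ge\max\{1,N_2^-\}$, and suppose $\theta_{k_0}$ is within $R_2/4$ of $p_2^-$. Once $\tau_2,\dots,\tau_{n-1}$ are chosen, the arrival time near $p_n^-$ has a deterministic bound. Choose $\tau_n$ so that the exit occurs after $N_n^+$ and within $r_n$ of $p_n^+$. By induction the run is bounded, and $\|\dot F(\theta_k)\|\ge1/2$ infinitely often.

We used (3) only for $i\ge k_0$. That event is independent of $\theta_{k_0}$, which has an everywhere positive density for any $\theta_0$. The failure thus has positive probability. ∎

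### A.3 Coordinate Descent

Rescale so that $\eta=1$. The matrix $S_J$ is diagonal and counts the uses of each coordinate, so balance is equivalent to essential cyclicity. For $p\ge3$, necessity follows from Theorem 2. For sufficiency, apply (5) below to $J=\{i,\dots,i+N-1\}$. Since $F(\theta_k)$ converges, $\|g_i\|^2\le(1+N)^2E_J\to0$.

Now let $p=2$, with both coordinates used infinitely often. The values $F(\theta_k)$ decrease to a limit $F^*$, and the steps tend to zero. Hence the gradient tends to zero along the iterates at which the active coordinate switches.

Suppose a limit point $A$ is not stationary, say $\partial_yF(A)\ne0$. Iterates $A_n\to A$ must eventually lie in phases of horizontal steps. Along a subsequence, the starting points $B_n$ of these phases converge to a stationary point $B$. Choose coordinates so that $B=(0,0)$ and $A=(a,0)$ with $a>0$. Let $y_n\to0$ be the common ordinate of $A_n$ and $B_n$.

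Because $\|\ddot F\|\le1$, the derivative $\partial_xF$ cannot change sign during a horizontal phase, and cannot vanish in the interior of a nonzero step. So $F(\cdot,y_n)$ is strictly decreasing from $B_n$ to $A_n$, with values in $[F^*,F(B_n)]$. It follows that $F(x,0)=F^*$ on $[0,a]$, and that $y_n\ne0$ for large $n$.

For $0<x<\tilde x<a$ and large $n$,

$$F(x,y_n)-F^*\ge F(\tilde x,y_n)-F^*\ge0.$$

Dividing by $|y_n|$ and taking limits gives $|\partial_yF(x,0)|\ge|\partial_yF(\tilde x,0)|$. Letting $x\to0$ and $\tilde x\to a$ gives $\partial_yF(A)=0$, a contradiction. ∎

## B Technical Lemmas

### B.1 Proof of Lemma 1

We have $\|PM_kg_k\|\le\|PM_k^{1/2}\|\,\|M_k^{1/2}g_k\|$ and $\|PM_k^{1/2}\|^2\le\operatorname{tr}(PM_k)$. Summing and applying Cauchy–Schwarz gives the first inequality. For the second, write $g_i=g_k+(g_i-g_k)$ and use the triangle inequality for the seminorm $(v_k)\mapsto(\sum_{k\in J}v_k^\top M_kv_k)^{1/2}$. ∎

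### B.2 Noiseless Descent

Suppose $\operatorname{tr}M_k\le1$, $\|\ddot F\|\le1$, and there is no noise. Since $M_k^2\preceq M_k$, Taylor's theorem gives

$$F(\theta_k-rM_kg_k)\le F(\theta_k)-\tfrac r2g_k^\top M_kg_k,\qquad0\le r\le1.$$

Join consecutive iterates by segments, and call the result the *path*. After time $k$, the path stays in $\{F\le F(\theta_k)\}$. In particular, the iterates cannot jump over a higher wall.

Consider a window $J$ with first index $i$, mass at most $m$, decrease $\Delta$ and path length $\Lambda$. Using (2) and $\|g_k-g_i\|\le\Lambda$, we obtain

$$E_J\le2\Delta,\qquad\Lambda^2\le mE_J,\qquad g_i^\top S_Jg_i\le(1+m)^2E_J.\tag{5}$$

### B.3 A Zigzag Tube

**Lemma 6.** *Let $e_1,e_2\in\mathbb R^p$ be orthonormal and let $0<R_*\le1/10$. There is a diffeomorphism*

$$\Phi(s,u)=\gamma(s)+R(s)Q(s)u$$

*from $(0,\infty)\times\{u\in\mathbb R^{p-1}:\|u\|<3\}$ onto a bounded open set. Here $0<R(s)\le R_*$, and $Q(s)$ is a linear isometry onto $\gamma'(s)^\perp$. For each $n\ge0$ there are constants $R_n,Q_n$ such that, on this domain,*

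$$\Phi(10n+t,u)=(-1)^n(t-4)e_1+2^{-n}e_2+R_nQ_nu\quad\text{for }0\le t\le8,$$

*and $|e_1^\top\Phi(10n+t,u)|>1$ for $8\le t\le10$.*

*Proof.* The displayed formula with $u=0$ prescribes parallel segments. Join consecutive ones by disjoint smooth U-turns in the $(e_1,e_2)$-plane, within $4\le|e_1^\top\theta|\le5$. This gives an embedded curve $\gamma$. Let $Q(s)$ consist of its unit normal in that plane and a fixed orthonormal basis of $\{e_1,e_2\}^\perp$. By the tubular neighborhood theorem, $\Phi$ is a diffeomorphism onto an open set whenever the smooth function $R$ lies below a certain positive continuous function. Choose such an $R\le R_*$ that is constant on each segment. ∎

We call the part with $0\le t\le8$ the $n$th *lane*.

Fix a smooth cutoff $\zeta(s,u)\in[0,1]$. It equals $1$ when $s\ge2$ and $\|u\|\le3/2$, and vanishes when $s\le1$ or $\|u\|\ge2$. If $h(s,u)$ is smooth and vanishes for large $s$, then $[h]:=(\zeta h)\circ\Phi^{-1}$, extended by zero, belongs to $C_c^\infty(\mathbb R^p)$.

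Let $\|\cdot\|_{C^r}$ be the largest supremum norm of the derivatives of order at most $r$. Given such functions $H_n=[h^{(n)}]$ and a budget $\vartheta>0$, call coefficients $c_n$ *admissible* if $|c_n|\,\|H_n\|_{C^{n+2}}\le2^{-n-1}\vartheta$. Then $\sum_{n\ge0}c_nH_n$ converges in every $C^r$, belongs to $C_c^\infty$, and has $C^2$ norm at most $\vartheta$.

Finally, we fix two kinds of smooth functions from $\mathbb R$ to $[0,1]$.

- The step $\beta_{a,b}$ equals $1$ on $(-\infty,a]$, equals $0$ on $[b,\infty)$, and has negative derivative on $(a,b)$.
- The bump $\chi$ is even, equals $1$ on $[-\frac12,\frac12]$, and has support in $(-1,1)$.

## C Global Convergence and Stability Analysis

We use two classical results.

- A series of martingale differences $Y_k$ converges almost surely if $\sum_k\mathbb E\|Y_k\|^{1+\alpha}<\infty$ [5].
- Let $Z_k,D_k\ge0$ be adapted, with $\mathbb E[Z_{k+1}\mid\mathcal F_k]\le(1+a_k)Z_k-D_k$ for a summable sequence $a_k\ge0$. Then, almost surely, $Z_k$ has a finite limit and $\sum_kD_k<\infty$ [12].

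Note that $\|\dot F\|^{1+\alpha}\le G$ by Jensen's inequality, so $\mathbb E[\|\xi_k\|^{1+\alpha}\mid\mathcal F_k]\le4G(\theta_k)$.

### C.1 Proof of Lemma 2

Suppose $\|g_i\|\ge2\delta$ for infinitely many $i$, with $\delta>0$ rational. Let $J$ be the shortest window that starts at such an $i$ and has mass at least $T$. Its mass is at most $m=T+\sup_k\operatorname{tr}M_k$. Put $\eta=\delta\min\{1,\sqrt{c/m}\}$, and take $\rho$ from condition 3.

We claim that, for large $i$, $\|\theta_k-\theta_i\|\le\rho$ for all $k\in J$. If this holds for the indices before $k$, their gradients have norm at least $\delta$. By (2),

$$\|\theta_k-\theta_i\|\le\sqrt{mE_J}+\Big\|\sum_{l=i}^{k-1}M_l\xi_l\mathbf 1[\|g_l\|\ge\delta]\Big\|.$$

By conditions 1 and 2, the right side tends to zero as $i\to\infty$, uniformly in $k$. The claim follows by induction.

The second inequality in (2) now gives $2\delta\sqrt c\le\sqrt{E_J}+\delta\sqrt c$. This contradicts $E_J\to0$. ∎

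### C.2 Proof of Lemma 3

Fix $\theta$ and let $g=\dot F(\theta)$. We may assume $\|g\|^2>U(\theta)$. Assumption 5 then gives $\mathcal L\|g\|^{1+\alpha}\le\mathcal LG\le2C\|g\|^2$. Since $r(\theta)\ge\|g\|$, the choice $t=(4C)^{-1/\alpha}$ yields

$$0\le U(\theta-tg)\le U(\theta)-t\|g\|^2+2Ct^{1+\alpha}\|g\|^2=U(\theta)-\tfrac t2\|g\|^2.\qquad∎$$

### C.3 Proof of Theorem 1

Put $d_k=\theta_{k+1}-\theta_k$ and $m_k=\lambda_{\max}(M_k)$.

*Bounded runs.* Fix $R\in\mathbb N$ and let $I_k=\mathbf 1[\|\theta_k\|\le R]$. Since $G$ is bounded on compact sets, Property 2 gives $\sum_k\|d_k\|^{1+\alpha}I_k<\infty$ almost surely. By [5], the series $\sum_kg_k^\top M_k\xi_kI_k$ and $\sum_kM_k\xi_k\mathbf 1[\|g_k\|\ge\delta]I_k$ converge almost surely.

On $\{\sup_k\|\theta_k\|\le R\}$, Assumption 2 gives

$$F(\theta_{k+1})-F(\theta_k)=-g_k^\top M_kg_k-g_k^\top M_k\xi_k+O(\|d_k\|^{1+\alpha}).$$

Sum over $k$. Because $F$ is bounded below, $\sum_kg_k^\top M_kg_k<\infty$ and $F(\theta_k)$ converges. Condition 3 of Lemma 2 holds by uniform continuity of $\dot F$ on compact sets. Hence $g_k\to0$. Now take the union over $R$.

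*Arbitrary runs.* We adapt the localization argument of [10, Section 4.2]. By Lemma 3, the left side of Assumption 5 is at most $C'U$ for a constant $C'$. Write $U_k=U(\theta_k)$ and $\Omega_k=\{\|d_k\|\le r(\theta_k)\}$. Markov's inequality gives $\mathbb P[\Omega_k^c\mid\mathcal F_k]\le m_k^{1+\alpha}$. Set

$$Y_k=U_k+g_k^\top d_k+\frac{\mathcal L(\theta_k)}{1+\alpha}\|d_k\|^{1+\alpha}.$$

On $\Omega_k$ we have $U_{k+1}\le Y_k$. Minimizing over $d_k$ shows that always

$$Y_k\ge-\frac\alpha{1+\alpha}\Big(\frac{\|g_k\|^{1+\alpha}}{\mathcal L(\theta_k)}\Big)^{1/\alpha}\ge-C'U_k.$$

Thus $U_{k+1}\mathbf 1[\Omega_k]\le Y_k+C'U_k\mathbf 1[\Omega_k^c]$, and

$$\mathbb E\big[U_{k+1}\mathbf 1[\Omega_k]\mid\mathcal F_k\big]\le(1+2C'm_k^{1+\alpha})U_k-g_k^\top M_kg_k.$$

For $j,R\in\mathbb N$, apply [12] to $U_k\mathbf 1[\{U_j\le R\}\cap\Omega_j\cap\dots\cap\Omega_{k-1}]$, $k\ge j$. By the Borel–Cantelli lemma, $\Omega_k$ holds for all large $k$. So, almost surely, $U_k$ has a finite limit and $\sum_kg_k^\top M_kg_k<\infty$.

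It remains to check conditions 2 and 3 of Lemma 2. On $\mathcal S=\{U\le R,\ \|\dot F\|\ge\delta\}$ we have

$$\mathcal L\,\delta^{1+\alpha}\le\mathcal LG\le C'R,\qquad\alpha(\delta^{1+\alpha}/\mathcal L)^{1/\alpha}\le C'R.$$

Hence $\mathcal L$ is bounded above and away from zero on $\mathcal S$, and $G$ is bounded there. By [5], $\sum_kM_k\xi_k\mathbf 1[\theta_k\in\mathcal S]$ converges almost surely. This gives condition 2 on $\{\sup_kU_k\le R\}$. On the same event, condition 3 follows from the upper bound on $\mathcal L$ and from $r\ge\epsilon^{1/(1+\alpha)}$. The union of these events over $R$ has probability one, so Lemma 2 finishes the proof. ∎

## D Necessity Analysis

### D.1 Proof of Lemma 4

Call a subspace $V$ *neglected* if there are windows $J_n$ with $\min J_n\to\infty$, $\operatorname{tr}S_{J_n}\to\infty$ and $\operatorname{tr}(P_VS_{J_n})\to0$. The zero subspace is neglected and $\mathbb R^p$ is not. Let $V$ be neglected and of maximal dimension, and put $W=V^\perp\ne\{0\}$.

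We claim that there is an integer $T\ge1$ with the following property. Every window with $\min J\ge T$, mass at least $T$ and $\operatorname{tr}(P_VS_J)\le1/T$ satisfies $v^\top S_Jv\ge\|v\|^2/T$ on $W$.

Otherwise, for each $n$ there are a window $J_n$ and a unit vector $v_n\in W$ violating this with $T=n$. Along a subsequence, $v_n\to v\in W$. Choose initial parts $\tilde J_n\subset J_n$ whose masses tend to infinity so slowly that $\|v_n-v\|^2\operatorname{tr}S_{\tilde J_n}\to0$. Then

$$v^\top S_{\tilde J_n}v\le2v_n^\top S_{J_n}v_n+2\|v_n-v\|^2\operatorname{tr}S_{\tilde J_n}\to0.$$

So $V\oplus\mathbb Rv$ is neglected, contradicting maximality.

If $V=\{0\}$, the claim gives $\lambda_{\min}(S_J)\ge1/T$ for every window of mass at least $2T$, and the schedule is balanced. Therefore $V\ne\{0\}$. To obtain a stretch, take a late window witnessing that $V$ is neglected, and cut from it $b$ consecutive pieces with masses in $[T,T+1]$. ∎

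### D.2 Proof of Lemma 5

For a block $J$,

$$\sqrt{g^\top S_Jg}\ge\frac{\|P_Wg\|}{\sqrt T}-\sqrt\eta\ge\frac{\|P_Wg\|}{2\sqrt T}.$$

By (5) with $m=T+1$, we get $\Delta\ge\mu\|P_Wg\|^2$ and $\Delta\ge\Lambda^2/(2T+2)\ge\mu\Lambda^2$. These two bounds imply the lemma. ∎

### D.3 The Landscape

We now begin the proof of Theorem 2. Rescaling $M_k$, $F$ and $L$, we may assume $\operatorname{tr}M_k\le1$.

If $\sum_k\operatorname{tr}M_k<\infty$, take any $F\in C_c^\infty$ with $\dot F(\theta_0)\ne0$. For a small enough positive multiple of $F$, the run stays in a closed ball containing no stationary point. We may therefore assume that Lemma 4 applies.

Suppose, for a contradiction, that

$$\dot F(\theta_k)\to0\ \text{ for every }\theta_0\text{ and every }F\in C_c^\infty\text{ with }\|\ddot F\|\le L.\tag{H}$$

Choose unit vectors $e_1\in W$ and $e_3\in V$, and a unit vector $e_2$ orthogonal to both. This is where $p\ge3$ is used. Write $x_i=e_i^\top\theta$, and take the tube of Lemma 6 with $R_*=\mu/2$.

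**The ledge.** Let $\Psi=\varepsilon\,\chi(x_1)\,x_3\,\varrho$, where $\varrho\in C_c^\infty$ equals $1$ on the tube. Choose $\varepsilon>0$ so that

$$\|\Psi\|_{C^2}+\varepsilon\le\min\{L,\ 1/(4T+4)\}.$$

We will add four series to $\Psi$, each admissible with budget $\varepsilon/8$. Every objective below thus belongs to $C_c^\infty$, is within $\varepsilon/2$ of $\Psi$ in $C^2$, and has $C^2$ norm at most $\min\{L,1/(4T+4)\}$. By (2) and (5), this has two consequences:

- every block has path length at most $1/4$;
- during a $(b,\eta)$-stretch, $P_V\theta$ moves by at most $\sqrt\eta$.

**The valley.** Winding valleys are a classical source of counterexamples for descent methods; see [1]. Ours has a flat bottom whose width periodically shrinks to zero.

Let $\omega(r)=\int_0^re^{-1/v}\,dv$ for $r>0$, and $\omega(r)=0$ otherwise. This function is smooth and convex. Let $w:\mathbb R\to[0,\frac14]$ be smooth and $10$-periodic, with $w(1)=0$, $w$ nondecreasing on $[1,6]$, and $w=\frac14$ on $[6,8]$. Define

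$$F_1=\Psi+\sum_{n\ge0}h_n\big[\beta_{1,6}(s-10n)\big]+\sum_{n\ge0}A_n\big[\beta_{8,9}(s-10n)\,\omega(\|u\|^2-w(s))\big].$$

Choose positive admissible coefficients in the order $A_0,h_0,A_1,h_1,\dots$, so small that

$$2h_n\le A_n\,\omega(3/4),\qquad\omega(4)\sum_{j>n}A_j<h_n/2.\tag{6}$$

For $s\ge2$ and $\|u\|\le3/2$ we then have

$$F_1=\phi(s)+A(s)\,\omega(\|u\|^2-w(s))+\Psi,$$

where $\phi(s)=\sum_nh_n\beta_{1,6}(s-10n)$ and $A(s)=\sum_nA_n\beta_{8,9}(s-10n)$ are nonincreasing.

Put $\ell_n=\sum_{j\ge n}h_j$. At stage $n\ge1$ we describe points of the tube by $t=s-10n$ and $u$. In these coordinates:

- $\phi=\ell_n$ for $t\in[-4,1]$, and $\phi=\ell_{n+1}$ for $t\in[6,11]$;
- $\phi'<0$ for $t\in[-5,-4)\cup(1,6)$;
- $A\ge A_n$ for $t\le8$, and $A$ is constant for $t\in[-1,8]$;
- $\Psi=0$ for $t\in[-5,3]\cup[5,13]$.

**The valves.** For $n\ge1$, let $B_n=[\chi(s-10n)]$ and

$$\Gamma_n^\lambda=\begin{cases}|\lambda|\,B_n,&\lambda\le0,\\ \lambda\,[\beta_{-5,2}(s-10n)],&\lambda\ge0.\end{cases}$$

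A negative $\lambda$ erects a barrier at $t=0$, and a positive $\lambda$ tilts the floor forward. In both cases $\Gamma_n^\lambda\ge0$, and $\Gamma_n^\lambda=0$ for $t\ge2$.

We will set $F_n^\lambda=F_n+\Gamma_n^\lambda$ and $F_{n+1}=F_n^{\lambda_n}$ for suitable $\lambda_n$. The earlier valves vanish for $t\ge-8$, so $F_n^\lambda=F_1+\Gamma_n^\lambda$ there.

**The constants.** All of the following are fixed, for every $n\ge1$, before any valve is set.

First, put $q(u)=\|P_VQ_nu\|$. On the $n$th lane, $|x_3|\le q(u)$ and $\Psi=\varepsilon\chi(t-4)x_3$. Choose $q_n\in(0,\frac14]$ with $\varepsilon q_n\|\chi'\|_\infty\le\frac12\min_{3\le t\le5}|\phi'|$, and define the *passage*

$$\mathcal P_n=\{1\le t\le8,\ \|u\|\le1,\ q(u)\le q_n\}.$$

On $\mathcal P_n$, the term $A\omega$ and the valve are nonincreasing in $t$. Hence, for all $\lambda$,

$$\partial_tF_n^\lambda\le\tfrac12\phi'\le0\quad\text{on }\mathcal P_n.\tag{7}$$

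Since $e_1\in W$, we also have $\|P_W\dot F_n^\lambda\|\ge|\partial_tF_n^\lambda|$ there.

Second, choose $t_n\in(1,2)$ so close to $1$ that $d_n=\ell_n-\phi(10n+t_n)$ satisfies $d_n\le h_n/2$ and

$$A_n\,\omega(\|u\|^2-w(t_n))\le2d_n\ \Longrightarrow\ \|u\|\le q_n/2.\tag{8}$$

This is possible because $d_n\to0$ and $w(t_n)\to0$ as $t_n\downarrow1$. Put $\sigma_n=\frac12|\phi'(10n+t_n)|>0$.

Third, choose $\delta_n>0$, admissible for both kinds of valve, with

$$\delta_n\le d_n,\qquad2\delta_n\le\mu\sigma_n^2,\qquad\ell_n+\delta_n<\phi(10n-5).\tag{9}$$

**The walls.** For every $\lambda$, we have $F_n^\lambda\ge\ell_n+\delta_n$ on each of the sets

$$\{t=-5,\ \|u\|\le1\},\qquad\{-5\le t\le3,\ \|u\|=1\},\qquad\mathcal P_n\cap\{\|u\|=1\}.\tag{10}$$

On the first set this follows from (9). On the second, (6) gives $F_n^\lambda\ge\ell_{n+1}+2h_n=\ell_n+h_n$. The same bound holds at $t=8$, $\|u\|=1$, and (7) extends it to the third set.

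### D.4 The Induction

Let $\theta_0=\Phi(7,0)$. We construct $\lambda_n\in[-\delta_n,\delta_n]$, times $K_n$, and times $k_1<k_2<\cdots$. The run of $F_n$ from $\theta_0$ will satisfy the following.

- **(a)** At time $K_n$, we have $-5<t<-2$, $\|u\|<1$ and $F_n<\ell_n+\delta_n$.
- **(b)** None of $\theta_0,\dots,\theta_{K_n}$ lies in the support of $B_n$.
- **(c)** For $j<n$, we have $k_j\le K_n$ and $\|\dot F_n(\theta_{k_j})\|>\varepsilon/4$.

For $n=1$, take $K_1=0$. Now assume (a)–(c) for $n$, and let $\theta_k^\lambda$ denote the run of $F_n^\lambda$. Each $\theta_k^\lambda$ is continuous in $\lambda$.

**Step 1: The valve preserves the past.** By (b), a parameter $\lambda\le0$ changes neither the iterates nor their objective values up to time $K_n$. By continuity, there is a $\tau\in(0,\delta_n]$ such that, for all $\lambda\in[-\delta_n,\tau]$, property (c) holds for $F_n^\lambda$ and

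$$F_n^\lambda(\theta_k^\lambda)<\ell_n+\delta_n\tag{11}$$

at $k=K_n$. By descent, this bound holds along the entire path after $K_n$.

**Step 2: The two extreme settings.** Define the *chamber* $\mathcal D=\{-5<t<t_n,\ \|u\|<1\}$.

If $\lambda=-\delta_n$, then $F_n^\lambda\ge\ell_n+\delta_n$ on the disc $\{t=0,\ \|u\|\le1\}$. By (10) and (11), the run remains in $\mathcal D$ forever after $K_n$.

If $\lambda=\tau$, there is no stationary point in $\overline{\mathcal D}$. Indeed, where $\|u\|^2>w(s)$, the derivative in $u$ is nonzero. Elsewhere $\omega$ and $\omega'$ vanish, and the derivative in $t$ is $\phi'+\tau\beta_{-5,2}'<0$. By (H) and compactness, there is an $N_0$ such that $\theta_k^\tau\notin\overline{\mathcal D}$ for all $k\ge N_0$.

**Step 3: Choosing a stretch.** Consider the compact set

$$\mathcal Z=\{(\lambda,\theta):\ |\lambda|\le\delta_n,\ \theta\in\mathcal P_n,\ \ell_{n+1}+\delta_{n+1}\le F_n^\lambda(\theta)\le\ell_n-\delta_n\}.$$

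We check that $P_W\dot F_n^\lambda\ne0$ on $\mathcal Z$. The value $t=1$ does not occur, since $F_n^\lambda\ge\ell_n$ there. For $1<t<6$, use (7).

For $6\le t\le8$, we have $F_n^\lambda=\ell_{n+1}+H(r)$. Here $r=R_n\|u\|$ is the distance to the axis of the lane, and $H(r)=A\,\omega(r^2/R_n^2-\frac14)$ is convex. On $\mathcal Z$ we have $H(r)>0$, so $\|u\|>\frac12\ge2q(u)$. The gradient equals $H'(r)Q_nu/\|u\|$, and therefore

$$\|P_W\dot F_n^\lambda\|\ge\tfrac12H'(r)>0.\tag{12}$$

By compactness, there is a $\sigma\in(0,\sigma_n]$ with $\|P_W\dot F_n^\lambda\|\ge\sigma$ on $\mathcal Z$. Using Lemma 4, choose a $(b,\eta)$-stretch that begins at a time $N>\max\{K_n,N_0\}$, where

$$b>2+\frac{h_n}{\mu\sigma^2},\qquad\eta\le\frac{\sigma^2}{4T},\qquad\sqrt\eta<\frac{R_nq_n}2.$$

**Step 4: Timing the release.** By Step 2, the curve $\lambda\mapsto\theta_N^\lambda$, $\lambda\in[-\delta_n,\tau]$, starts in $\mathcal D$ and ends outside $\overline{\mathcal D}$. Choose $\lambda_n$ with $\theta_N^{\lambda_n}\in\partial\mathcal D$. Set $F_{n+1}=F_n^{\lambda_n}$, and from now on write $\theta_k$ for its run.

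By (10) and (11), $\theta_N$ lies on the face $t=t_n$. There (11) gives $A_n\,\omega(\|u\|^2-w(t_n))\le d_n+\delta_n\le2d_n$. So $\|u\|\le q_n/2$ by (8). In particular $\theta_N\in\mathcal P_n$, and

$$\|P_W\dot F_{n+1}(\theta_N)\|\ge\sigma_n,\qquad F_{n+1}(\theta_N)\ge\ell_n-d_n.\tag{13}$$

**Step 5: Entering the passage.** During the stretch, as long as the path stays in the $n$th lane, it satisfies $q(u)\le q_n/2+\sqrt\eta/R_n<q_n$.

The first block has length at most $\frac14$. By (10) and (11), it therefore stays in $\{\frac34<t<\frac94,\ \|u\|<1\}$. By Lemma 5, (13) and (9), it lowers the objective by at least $2\delta_n$, to a value below $\ell_n-\delta_n$. Its endpoint must then have $t>1$.

For the rest of the stretch, the path cannot leave $\mathcal P_n$ through the faces $t=1$, $\|u\|=1$ or $q(u)=q_n$. The only remaining exit is $t=8$.

**Step 6: The iterate does not overshoot.** Call a block other than the first *active* if it starts with $F_{n+1}\ge\ell_{n+1}+\delta_{n+1}$. By descent, the active blocks are consecutive and immediately follow the first block. We show that $t<8$ throughout them, by a length estimate of Łojasiewicz type (compare [1]).

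Suppose $t=8$ is first reached during an active block $J^*$. All active blocks up to and including $J^*$ start in $\mathcal Z$. Let $J_*$ be the last block before $J^*$ that starts with $t<6$. Each block strictly between $J_*$ and $J^*$ starts and ends with $6\le t<8$. If $r$ and $r^+$ are its initial and final distances to the axis, then convexity, Lemma 5 and (12) give

$$H'(r)(r-r^+)\ge H(r)-H(r^+)=\Delta\ge\tfrac\mu2H'(r)\Lambda.$$

Thus $\Lambda\le2(r-r^+)/\mu$. These bounds telescope, so the intermediate blocks have total length at most $2R_n/\mu\le1$. Adding the lengths of $J_*$ and $J^*$, we find $t\le6+\frac14+1+\frac14<8$ throughout $J^*$. This is a contradiction.

Every active block therefore starts in $\mathcal Z$ and lowers the objective by at least $\mu\sigma^2$. Their starting values lie in $[\ell_{n+1},\ell_n]$, so there are at most $1+h_n/(\mu\sigma^2)<b-1$ of them. Let $K_{n+1}$ be the starting time of the earliest block, other than the first, that is not active.

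**Step 7: Closing the induction.** We verify (a)–(c) for $n+1$.

For (a), at time $K_{n+1}$ the iterate lies in $\mathcal P_n$, with $t<8$, $\|u\|<1$ and $F_{n+1}<\ell_{n+1}+\delta_{n+1}$. On $\mathcal P_n\cap\{t\le5\}$, (7) and (9) give $F_{n+1}\ge\phi(10n+5)>\ell_{n+1}+\delta_{n+1}$. Hence $5<t<8$. This is the required range, since the coordinate at the next stage is $t-10$.

For (b), the support of $B_{n+1}$ lies in $\{9<t<11,\ \|u\|\le2\}$. The iterates from time $N$ to time $K_{n+1}$ avoid it because they have $t<8$. On this support, (6) gives

$$F_{n+1}\le\ell_{n+1}+\omega(4)\sum_{j>n}A_j<\ell_{n+1}+h_n/2\le\ell_n-d_n.$$

By (13) and descent, all iterates up to time $N$ have larger objective values, so they avoid it too.

For (c), the times $k_1,\dots,k_{n-1}$ are covered by Step 1. Between times $N$ and $K_{n+1}$, the coordinate $t$ passes from below $2$ to above $5$ in steps of size at most $\frac14$. So some $k_n\in(N,K_{n+1}]$ has $|t-4|\le\frac12$. At that point $e_3^\top\dot\Psi=\varepsilon$, and hence $\|\dot F_{n+1}(\theta_{k_n})\|\ge\varepsilon/2$.

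### D.5 Passing to the Limit

By admissibility, $F_n$ converges in every $C^r$ to a function $F_\infty\in C_c^\infty$ with $\|\ddot F_\infty\|\le L$. For each fixed $k$, the $k$th iterate of $F_n$ converges to the $k$th iterate of $F_\infty$. By (c), the run of $F_\infty$ satisfies

$$\|\dot F_\infty(\theta_{k_j})\|\ge\varepsilon/4\qquad\text{for every }j.$$

This contradicts (H). All runs in question are bounded by Remark 1, so Theorem 2 is proved. ∎
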